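# The Cost of Beating 1+2/e: Near-Optimal Time–Approximation Tradeoffs for k-Median and k-Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** In general metrics, the FPT approximation thresholds of $k$-Median and $k$-Means are $1+2/e$ and $1+8/e$. We determine the time needed to go below them, up to a logarithmic factor in the exponent. Gaining $\varepsilon$ is possible in time $f(k,\varepsilon)\,n^{2\varepsilon k+O(1)}$, and under Gap-ETH it requires time $n^{\Omega(\varepsilon k/\log(1/\varepsilon))}$. The constants are absolute, and $\varepsilon$ may be as small as $O((\log k)/k)$. The same lower bound holds for beating $1-1/e$ in Max $k$-Coverage. We also find the exponents of Label Cover and 2-CSP with soundness $\delta$: they are $\Theta(\delta^2k)$ and $\Theta(\delta k)$.

## 1 Introduction

How much time does it take to approximate $k$-Median to a factor better than $1+2/e$? In this problem we choose $k$ facilities in an $n$-point metric, and each client pays its distance to the nearest one. In $k$-Means it pays the squared distance.

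Cohen-Addad, Gupta, Kumar, Lee and Li [CGK+19] showed that FPT time, meaning $f(k)n^{O(1)}$, suffices for every constant factor above $1+2/e$ for $k$-Median, and above $1+8/e$ for $k$-Means. They also proved that going $\varepsilon$ below these values takes time $n^{k^{g(\varepsilon)}}$ for some $g(\varepsilon)>0$, assuming the Gap Exponential Time Hypothesis (Gap-ETH). Manurangsi [Man20] then excluded time $f(k)n^{o(k)}$ for every fixed $\varepsilon$.

So the exponent of $n$ is constant above the threshold and linear in $k$ below it. These theorems do not say how it gets from one to the other. They are consistent with an algorithm that gains $\varepsilon$ with exponent $\varepsilon^{10}k$, and with an FPT algorithm that gains $1/\sqrt k$. We ask what improvement a given exponent can buy.

**Our Results.** One way to spend extra time is to guess some of the optimal facilities. Adding this classical idea to the algorithm of [CGK+19] gives a linear tradeoff.

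**Theorem 1 (Algorithm for $k$-Median/$k$-Means).** *For $\varepsilon\in(0,1/2)$, there are randomized algorithms with ratio $1+2/e-\varepsilon$ for $k$-Median and $1+8/e-\varepsilon$ for $k$-Means that run in time $f(k,\varepsilon)\,n^{2\varepsilon k+O(1)}$.*

Our main result is that no algorithm does much better, anywhere along the tradeoff.

**Theorem 2 (Hardness).** *Assume Gap-ETH. There are constants $c,C>0$ such that the following holds for every $\varepsilon\in(0,1/2)$ and every fixed $k$ with $\varepsilon k\ge C\log(1/\varepsilon)$. No algorithm running in time*
$$O\big(n^{\,c\,\varepsilon k/\log(1/\varepsilon)}\big)$$
*has ratio $1+2/e-\varepsilon$ for $k$-Median, or ratio $1+8/e-\varepsilon$ for $k$-Means.*

Since $c$ and $C$ depend on neither $k$ nor $\varepsilon$, this also locates the second-order term of the FPT threshold. An FPT algorithm can gain any constant multiple of $1/k$, and it cannot gain $\omega((\log k)/k)$. We leave open whether the logarithm can be removed.

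**Max $k$-Coverage.** Nemhauser and Wolsey [NW78] showed that guessing $q$ sets and finishing greedily gives ratio at least $1-(1-q/k)/e$. Thus time $n^{e\varepsilon k+O(1)}$ gains $\varepsilon$ over $1-1/e$. They also proved that this method is optimal for submodular functions given by a value oracle. We show that it is nearly optimal even for an explicit set system.

**Theorem 3 (Hardness for Max $k$-Coverage).** *Under the hypotheses of Theorem 2, no algorithm running in time $O(n^{c\varepsilon k/\log(1/\varepsilon)})$ distinguishes set systems in which some $k$ sets partition the universe from those in which every $k$ sets cover less than a $1-1/e+\varepsilon$ fraction of it.*

**Label Cover and 2-CSP.** For the two problems at which most such reductions start, our bounds match up to a constant factor in the exponent.

**Theorem 4 (Label Cover and 2-CSP).** *Let $\delta\in(0,1/4]$, and consider distinguishing instances of value $1$ from instances of value less than $\delta$. Assuming Gap-ETH, there are constants $c,C>0$ such that:*

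1. *For Label Cover with $k$ left vertices, time $2^kn^{8\delta^2k+O(1)}$ suffices. If $\delta^2k\ge C$, time $O(n^{c\delta^2k})$ does not.*
2. *For 2-CSP with $k$ variables, time $2^kn^{\delta k+O(1)}$ suffices. If $\delta k\ge C$, time $O(n^{c\delta k})$ does not.*

In particular, Gap-ETH excludes every FPT $o(k)$-approximation for 2-CSP. This sharpens the $k^{1-o(1)}$ bound of Dinur and Manurangsi [DM18] to the optimal order.

**Roadmap:** Section 2 proves Theorem 1, and Section 3 proves Theorems 2 and 3. Two routine claims are deferred to Appendix A. Theorem 4 is proved in Appendix B.

### 1.1 Our Techniques

We begin as in [DM18, Man20]. The clauses of a 3-SAT formula are distributed at random among $k$ provers, with each clause going to about $L$ of them. Each prover must satisfy the clauses it holds. This leads to a lower bound of $n^{\Omega(k/L)}$, so we need soundness $1-1/e+\varepsilon$ with $L$ close to $1/\varepsilon$. That takes two new ingredients.

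The first is an agreement theorem that is sharp in its dependence on $L$. Suppose the formula is far from satisfiable, and $b$ random provers compare the variables that all of them hold. We show that a typical pair among them agrees with probability only about $b/L$. For the proof, we add the holders of a variable one at a time and watch the groups of agreeing provers merge. Large groups cannot merge often. So a typical extra prover singles out one group for each variable, and these groups define a good global assignment.

The second ingredient replaces Feige's reduction [Fei98], which both [CGK+19] and [Man20] use. That reduction starts from Label Cover with soundness at most $\varepsilon$. By Theorem 4, such instances can already be solved with exponent $O(\varepsilon^2k)$, so we need another route. Each element of our set system is an elimination game, in which the surviving provers hash their common variables to decide who leaves next. The game tests agreement at every group size $b$, and agreement at size $b$ is worth only about $1/b^2$ in coverage. The total gain from cheating is then roughly $\sum_b b^{-2}\min(1,b/L)=O((\log L)/L)$.

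### 1.2 Related Work

The thresholds $1-1/e$ and $1+2/e$ come from the work of Feige [Fei98] and of Guha and Khuller [GK99]. A recent preprint [Ope26] reaches $1+2/e+\varepsilon$ for $k$-Median in polynomial time. The fine-grained complexity of exact Max $k$-Coverage is studied in [FKR26]. For Euclidean clustering, where FPT approximation schemes exist, lower bounds in terms of both $k$ and $\varepsilon$ appear in [CKSS26, KM26].

The closest earlier results are the two-prover agreement theorem of [DM18] and its extension to any constant number of provers in [Man20]. To our knowledge, $o(k)$-inapproximability of 2-CSP was previously known only from an average-case hypothesis, through Densest $k$-Subgraph [MRS21]. Another line of work weakens the assumption from Gap-ETH to ETH for constant gaps [GLR+24, BKM25].

Our merging argument is inspired by proofs that large percolation clusters are unique [AKN87, ABS04]. Its potential function is the one used to analyze union by size.

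### 1.3 Preliminaries

A clustering instance consists of a metric $d$ on $n$ points, a set of clients, a set of candidate facilities, and an integer $k$. The cost of a set $S$ of $k$ candidates is $\sum_j d(j,S)^z$, summed over the clients. Here $z=1$ for $k$-Median and $z=2$ for $k$-Means. In Max $k$-Coverage we choose $k$ sets of a set system to maximize the size of their union, and $n$ counts sets and elements together.

A 2-CSP has $k$ variables with explicitly listed alphabets, and constraints on pairs of variables. A Label Cover instance is a simple bipartite graph with $k$ left vertices, an alphabet at each vertex, and a map on each edge from the left alphabet to the right one. An edge is satisfied if its map sends the left label to the right label. In both problems $n$ is the input size, and the *value* is the largest fraction of constraints that can be satisfied together.

We use Gap-ETH [Din16, MR17] in the following form. There are constants $\kappa,\eta\in(0,1)$ and $\Delta\in\mathbb N$ for which the task below cannot be done in time $O(2^{\kappa m})$. The input is a 3-CNF formula with $m$ clauses, in which each variable occurs in at most $\Delta$ clauses. We must distinguish *yes-instances*, which are satisfiable, from *no-instances*, in which every assignment violates at least $\eta m$ clauses. The bound on occurrences is without loss of generality, by the linear-size reduction of [PY91]. Our reductions are deterministic, so lower bounds for randomized algorithms follow from the randomized form of the hypothesis.

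Logarithms are base 2. Constants may depend on $\kappa,\eta,\Delta$. In the running times of our lower bounds $k$ is fixed, and the factor in front of the power of $n$ may depend on it arbitrarily.

## 2 The Approximation Algorithm

We prove Theorem 1 by combining the leaders of [CGK+19] with partial enumeration [NW78]. Let $q=\lceil2\varepsilon k\rceil$, and let $\xi$ be a small constant multiple of $\varepsilon$. If $q\ge k$, we use brute force.

As in [CGK+19], we lose a factor $1+O(\xi)$ by assuming that the aspect ratio is polynomial in $n$. We then replace the clients by a core-set [FL11]. This is a set of $O(\xi^{-4}k\log n)$ clients with weights $w_j$, computable in randomized polynomial time, that preserves the cost of every solution within $1\pm\xi$.

Let $F^\star$ be an optimal solution of the weighted instance, with cost $\mathsf{OPT}$. We guess the set $T$ of its $q$ facilities with the most expensive clusters. For each other facility $f_i^\star$ with a nonempty cluster, we guess the client $\ell_i$ of that cluster closest to $f_i^\star$. We also guess a radius $R_i$ with $d(\ell_i,f_i^\star)\le R_i\le(1+\xi)d(\ell_i,f_i^\star)$. The number of guesses is $n^q\cdot O(\xi^{-5}k\log^2n)^k\le f(k,\varepsilon)n^{q+1}$.

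Let $F_i$ be the set of candidates within distance $R_i$ of $\ell_i$, made disjoint by copying. Define
$$u_j=\min\Big\{d(j,T),\ \min_i\big(d(j,\ell_i)+R_i\big)\Big\}^z,\qquad \mathsf{improv}(S)=\sum_jw_j\max\{0,\,u_j-d(j,S)^z\}.$$
The function $\mathsf{improv}$ is monotone and submodular. Under a matroid constraint, such a function can be maximized within $1-1/e-\xi$ with high probability in polynomial time [CCPV11]. We use this to choose a set $S$ with one facility from each $F_i$, and we output the cheapest $T\cup S$ over all guesses.

Consider the correct guess, and let $U=\sum_jw_ju_j$. Since $S$ meets every $F_i$, we have $d(j,T\cup S)^z\le\min\{u_j,d(j,S)^z\}$. So our cost is at most $U-\mathsf{improv}(S)$. The facilities $f_i^\star$ form a feasible choice with improvement at least $U-\mathsf{OPT}$. Hence our cost is at most $(1-1/e)\mathsf{OPT}+(1/e+\xi)U$.

A client served by $T$ has $u_j\le d(j,F^\star)^z$. A client served by $f_i^\star$ has $d(j,\ell_i)+R_i\le(3+\xi)d(j,f_i^\star)$. The clusters of $T$ carry at least a $q/k$ fraction of $\mathsf{OPT}$, so the ratio is at most
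$$1+\Big(1-\frac qk\Big)\frac{3^z-1}{e}+O(\xi)\ \le\ 1+\frac{3^z-1}{e}-\frac{4\varepsilon}{e}+O(\xi).$$
Since $4/e>1$, this proves Theorem 1.

## 3 Gap-ETH Hardness of Max k-Coverage

Theorems 2 and 3 both follow from one reduction.

**Lemma 5 (Reduction).** *There is a constant $C_2$ such that the following holds for all integers $2\le L\le k$. A formula $\phi$ as in Gap-ETH, with $m$ sufficiently large, can be turned in time $O_k(2^{24Lm/k}\,\mathrm{poly}(m))$ into a set system with $n=O_k(2^{12Lm/k})$ such that:*

- *(Completeness) If $\phi$ is a yes-instance, some $k$ sets partition the universe.*
- *(Soundness) If $\phi$ is a no-instance, every $k$ sets cover at most a $1-1/e+C_2(\log L)/L$ fraction of the universe.*

We set up the provers in §3.1, bound their agreement in §3.2, and build the set system in §3.3.

### 3.1 Provers and Their Views

The provers are the elements of $[k]$. A *draw* is a uniformly random prover, independent of all other draws. We write $B_a$ for the set of provers seen in the first $a$ draws of a sequence.

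An *allocation* gives each clause $c$ a set $H(c)\subseteq[k]$ of *holders*. The holders of a variable $x$ are $H(x)=\bigcup_{c\ni x}H(c)$. The *pattern* of a clause $c$ on variables $x_1,x_2,x_3$ (repetitions allowed) is the tuple $(H(c),H(x_1),H(x_2),H(x_3))$.

In a *random allocation*, each clause independently picks $a$ uniformly from $\{2L,\dots,3L-1\}$ and takes the outcome of $a$ draws as its holders. A *random pattern* is the pattern of a uniformly random clause under a random allocation. The number of possible patterns does not grow with $m$, so a single allocation can imitate this distribution. The proof is in Appendix A.

**Claim 6 (Allocation).** *For fixed $k$ and large $m$, we can find in polynomial time an allocation under which the pattern of a uniformly random clause is within total variation distance $\min\{\eta/4,1/k\}$ of a random pattern.*

Fix this allocation. Each prover holds at most $(3L+1)m/k\le4Lm/k$ clauses, and hence at most $t:=\lceil12Lm/k\rceil$ variables. From now on, random patterns are used only in the analysis, and they are independent of the fixed allocation.

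**Definition 7 (Labels, views and classes).** A *label* with *owner* $i$ is an assignment to the variables held by $i$ that satisfies all clauses held by $i$. For a set $A\subseteq[k]$ containing $i$, the *view* of the label at $A$ is its restriction to the variables held by every prover in $A$. Two labels with owners in $A$ *agree on $A$* if their views at $A$ are equal. Given a set $\Lambda$ of labels, this relation partitions those with owners in $A$ into the *classes* of $A$.

A larger set of provers has fewer variables in common. Therefore
$$\text{labels that agree on }A\text{ also agree on every }A'\supseteq A.\tag{1}$$
In other words, classes can only grow and merge as provers are added.

We need two properties of draws. Let $M=3\Delta L$.

**Fact 8.**

*(a) In a random pattern $(H,H_1,H_2,H_3)$, the set $H$ contains the outcome of $2L$ draws. For each $y\in\{1,2,3\}$ we have $H\subseteq H_y$, and every function $F\ge0$ on subsets of $[k]$ satisfies*
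$$\mathbb E\,F(H_y)\le\frac1L\sum_{a=0}^{M-1}\mathbb E\,F(B_a).$$

*(b) Let $I\subseteq[k]$ and $|I|\le b\le k/2$. An infinite sequence of draws can be cut into independent, identically distributed blocks of expected length at most $2b$, such that each block together with $I$ is a uniformly random $b$-set containing $I$.*

*Proof.* For (a), the set $H_y$ comes from the draws of at most $\Delta$ clauses. The total number of these draws is less than $M$, and it takes each value with probability at most $1/L$. For (b), end a block as soon as it contains $b-|I|$ distinct provers outside $I$. Each draw supplies a new one with probability at least $1/2$. ∎

Fix a set $\Lambda$ of labels. A *rule* $K$ chooses, for every $A\subseteq[k]$, a set $K(A)$ that is either a class of $A$ or empty. The rule *succeeds* on a pattern $(H,H_1,H_2,H_3)$ if some label with owner in $H$ lies in $K(H_1)\cap K(H_2)\cap K(H_3)$.

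**Lemma 9 (Decoding).** *If $\phi$ is a no-instance, every rule fails on a random pattern with probability at least $3\eta/4$.*

*Proof.* Every prover in $H(x)$ holds $x$, so all labels in $K(H(x))$ give $x$ the same value. Assign this value to $x$, or an arbitrary value if $K(H(x))$ is empty.

Suppose the rule succeeds on the pattern of a clause $c$. Then on the variables of $c$, our assignment coincides with a label whose owner holds $c$. So it satisfies $c$. The rule must therefore fail on the patterns of at least $\eta m$ clauses, and Claim 6 completes the proof. ∎

### 3.2 The Agreement Theorem

A solution to Max $k$-Coverage may use several labels of one prover, so we must allow arbitrary sets $\Lambda$. For a class $K$, let $r(K)$ be the number of distinct owners of its labels. Define
$$P(A)=\sum_{\text{classes }K\text{ of }A}\binom{r(K)}2.$$

**Theorem 10 (Agreement).** *There is a constant $C_1$ such that the following holds. Let $\phi$ be a no-instance, let $|\Lambda|\le k$, and let $A$ be a uniformly random $b$-subset of $[k]$, where $2\le b\le k$. Then*
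$$\mathbb E\,P(A)\le\binom b2\min\Big\{1,\ \frac{C_1(b+\log L)}{L}\Big\}.$$

Let $\theta=\eta/32$. Call two labels with distinct owners $i,j$ *friends* if they agree on $\{i,j\}\cup B_{L-1}$ with probability at least $1-\theta$. The main step is to show that friendship is sparse.

**Lemma 11 (Few friends).** *There is a constant $C_0\ge1$ such that the following holds with $D=\lceil C_0(k/L)\log L\rceil$. Let $\phi$ be a no-instance and let $|\Lambda|\le k$. Let $G$ be a graph on $\Lambda$ whose edges join friends, and in which no label has two neighbors with the same owner. Then $G$ has fewer than $Dk$ edges.*

*Proof.* Suppose not. Repeatedly deleting vertices of degree less than $D$ leaves a nonempty subgraph of minimum degree at least $D$. Replace $\Lambda$ by its vertex set, and let $s=LD/k\ge C_0\log L$.

For each $v\in\Lambda$, fix a set $N(v)$ of $D$ neighbors. These have distinct owners. If $v\ne v'$ have the same owner, then $N(v)$ and $N(v')$ are disjoint. In particular, each prover owns at most $k/D\le L$ labels.

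Each $v\in\Lambda$ defines a rule. If $v$ has owner $i$, let $K_v(A)$ be a largest class of $A$ that is contained in the class of $v$ at $A\cup\{i\}$. Let it be empty if there is none. We show that for a uniformly random $v\in\Lambda$, the rule $K_v$ fails on a random pattern with probability at most $\eta/2$. This contradicts Lemma 9.

Say that $u\in N(v)$ is *attached* at $A$ if its owner is in $A$ and it agrees with $v$ on $A\cup\{i\}$. Say that it is a *stray* at $A$ if it is attached but not in $K_v(A)$. Let $\mathrm{stray}_v(A)$ be the number of strays. By (1), a label attached at $H$ is also attached at $H_1,H_2,H_3$. So $K_v$ succeeds whenever
$$\#\{u\in N(v)\text{ attached at }H\}\ >\ \sum_{y=1}^3\mathrm{stray}_v(H_y).\tag{2}$$

*There are few strays.* Consider the potential
$$\Psi(A)=\sum_{u\in\Lambda\text{ with owner in }A}\log\big|\text{class of }u\text{ at }A\big|.$$
Add a prover $i$ to $A$. No term decreases, and the new terms are nonnegative. Let $u$ be a stray at $A$ for some label $v$ owned by $i$. The old class of $u$ lies inside the new class of $v$, so it is no larger than $K_v(A)$. These two old classes are distinct and they merge. Thus the class of $u$ at least doubles. Different labels of $i$ have disjoint sets $N(v)$, so
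$$\Psi(A\cup\{i\})-\Psi(A)\ \ge\sum_{v\text{ owned by }i}\mathrm{stray}_v(A).$$
Apply this along a sequence of $M$ draws and take expectations:
$$\frac1k\sum_{a=0}^{M-1}\sum_{v\in\Lambda}\mathbb E\,\mathrm{stray}_v(B_a)\ \le\ \mathbb E\,\Psi(B_M).\tag{3}$$

To bound the right side, fix a label $u$ and one of the $M$ draws. That draw equals the owner of $u$ with probability $1/k$. Conditioned on this, the expected number of labels with owners in $B_M$ is at most $L+M|\Lambda|/k\le4\Delta L$. A union bound over the draws and the concavity of the logarithm give
$$\mathbb E\,\Psi(B_M)\le|\Lambda|\,\frac Mk\,\log(4\Delta L).$$
Together with (3) and Fact 8(a), this yields $\mathbb E\,\mathrm{stray}_v(H_y)\le3\Delta\log(4\Delta L)$ for uniformly random $v$. By Markov's inequality, the right side of (2) is at least $s/8$ with probability at most $72\Delta\log(4\Delta L)/s$.

*Many labels are attached.* Fix $v$, and let $B_L\subseteq H$ be the outcome of the first $L$ draws of $H$. Let $Z$ count the labels of $N(v)$ with owners in $B_L$. Since $L\le k$, each prover lies in $B_L$ with probability at least $L/(2k)$, so $\mathbb EZ\ge s/2$. These events are negatively correlated for distinct provers, so $\mathrm{Var}\,Z\le\mathbb EZ$. Chebyshev's inequality gives $\Pr[Z<s/4]\le8/s$.

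For each $u\in N(v)$, the probability that $u$ is counted in $Z$ but is not attached at $B_L$ is at most $\theta L/k$. To see this, take a union bound over the draw that produces the owner of $u$, and apply the definition of friends to the other $L-1$ draws. The expected number of such labels is at most $\theta s$. So there are at least $s/8$ of them with probability at most $8\theta=\eta/4$.

Outside these three bad events, more than $s/8$ labels are attached at $H$, and (2) holds. The failure probability is at most
$$\frac{8+72\Delta\log(4\Delta L)}{s}+\frac\eta4,$$
which is at most $\eta/2$ when $C_0$ is a large enough constant. ∎

*Proof of Theorem 10.* Two given provers both lie in $A$ with probability $\binom b2/\binom k2$, and there are at most $\binom k2$ pairs of labels. This gives $\mathbb E\,P(A)\le\binom b2$.

For the second bound, consider two labels with distinct owners $i,j$ that are not friends. Let $p$ be the probability that they agree on $A$, given $i,j\in A$. We claim that
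$$p\le\frac{2b}{\theta L}.\tag{4}$$
This is trivial if $p=0$ or $b>k/2$. Otherwise apply Fact 8(b) with $I=\{i,j\}$, and stop after the first block on whose $b$-set the labels agree. By Wald's identity, the expected number of draws used is at most $2b/p$. If the labels disagree on $\{i,j\}\cup B_{L-1}$, then by (1) at least $L$ draws are used. This has probability more than $\theta$, so Markov's inequality gives (4).

For each pair of provers $i,j$, take a maximum matching of friends between their labels, and let $\nu_{ij}$ be its size. Lemma 11 applies to the union of these matchings, so $\sum_{i<j}\nu_{ij}<Dk$.

Now $P(A)$ is the sum, over pairs $\{i,j\}\subseteq A$, of the number of classes containing labels of both $i$ and $j$. Pick one label of $i$ and one of $j$ from each such class. The resulting pairs form a matching, so at most $\nu_{ij}$ of them are friends. The others are non-friends that agree on $A$. Therefore
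$$\mathbb E\,P(A)\le\frac{\binom b2}{\binom k2}\left(Dk+\binom k2\frac{2b}{\theta L}\right)\le\binom b2\left(\frac{8C_0\log L}{L}+\frac{2b}{\theta L}\right).\qquad∎$$

### 3.3 Reduction to Max k-Coverage

We now prove Lemma 5. The system has one set for each label, so there are at most $k2^t$ sets.

We first describe an idealized universe. Its elements are the functions $h$ that take a set $A\subseteq[k]$ with $|A|\ge2$, together with a view at $A$, and return a member of $A$. A label $\sigma$ with owner $i$ covers $h$ if it wins the following game.

> **Elimination$(\sigma,h)$**
> 1. Set $A\leftarrow[k]$.
> 2. While $|A|\ge2$ and $i\in A$, remove the prover $h(A,\text{view of }\sigma\text{ at }A)$ from $A$.
> 3. The label $\sigma$ wins if $A=\{i\}$.

There are too many such functions, so the actual universe hashes the views first. Pad each view to $t$ bits and regard it as an element of the field $\mathbb F_{2^t}$. For large $m$ we have $t\ge4k$. For $\gamma\in\mathbb F_{2^t}$, the *fingerprint* of a view $w$ is the first $4k$ bits of $\gamma w$. An element of the universe is a pair $(\gamma,h)$, where $h$ is as above but takes fingerprints in place of views. There are $O_k(2^t)$ elements, so the size and time bounds of Lemma 5 hold.

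**Completeness.** Give each prover the restriction of one satisfying assignment. At each $A$, all labels with owners in $A$ have the same view. So for every element, the labels follow a common sequence of eliminations until their own owners are removed. Exactly one owner survives, and the $k$ sets partition the universe.

#### 3.3.1 Soundness

Let $\phi$ be a no-instance, and let $\Lambda$ be a set of at most $k$ labels. For random $\gamma$, two distinct views have the same fingerprint with probability $2^{-4k}$. So except with probability $2^k\binom k2 2^{-4k}\le1/k$, the fingerprints separate the distinct views of $\Lambda$ at every $A$. For such $\gamma$, the games have the same joint distribution as in the idealized universe. At an additive cost of $1/k$, we may therefore assume that $h$ is a uniformly random function of sets and views.

Call a label *alive at level $b$* if its game reaches a set of size $b$ that contains its owner. Let $X_b$ be the number of such labels in $\Lambda$, and define
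$$\Phi_b=(1-1/b)^{X_b},\qquad\text{with }0^0=1.$$
This would be the probability that no label wins if all games were independent from level $b$ on. We have $\Phi_k\ge(1-1/k)^k$, and $\Phi_1$ is the indicator that the element is uncovered. The next claim, proved in Appendix A, bounds the loss when several labels share one elimination step.

**Claim 12 (One step).** *Let $b\ge2$. Let $g_1,\dots,g_b$ be nonnegative integers with sum $g\ge1$, of which $r$ are nonzero. Then*
$$\frac1b\sum_{i=1}^b\Big(1-\frac1{b-1}\Big)^{g-g_i}\ \ge\ \Big(1-\frac1b\Big)^g-\frac{2}{(b-1)^4}\binom r2.$$

**Lemma 13.** *For $2\le b\le k$ and a uniformly random $b$-set $A$,*
$$\mathbb E\,\Phi_{b-1}\ \ge\ \mathbb E\,\Phi_b-\frac{2\,\mathbb E\,P(A)}{(b-1)^4}.$$

*Proof.* Consider a class of a fixed $b$-set $A$. By (1), its labels have the same view at every superset of $A$. So either all of their games pass through $A$, in which case we call the class *reached*, or none do. A class is reached with probability $1/\binom kb$, because the eliminations in a single game are successive uniform choices.

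Condition on the values of $h$ at sets of size greater than $b$. These determine the reached classes, which partition the labels alive at level $b$. Each reached class now uses its own independent value of $h$. Suppose a reached class has $g$ labels, of which $g_i$ belong to the $i$-th prover of its set. Then $g-g_i$ of them survive, for a uniformly random $i\in[b]$.

Hence the conditional expectation of $\Phi_{b-1}$ is the product, over the reached classes, of the left side of Claim 12. Likewise, $\Phi_b$ is the product of the terms $(1-1/b)^g$. All factors lie in $[0,1]$, so the first product is at least
$$\Phi_b-\frac2{(b-1)^4}\sum_{\text{reached }K}\binom{r(K)}2.$$
The last sum has expectation $\binom kb^{-1}\sum_{|A|=b}P(A)$. ∎

We sum Lemma 13 over $b$ and apply Theorem 10. Since $2\binom b2/(b-1)^4\le8/b^2$,
$$
\begin{aligned}
\mathbb E\,\Phi_1&\ \ge\ \Big(1-\frac1k\Big)^k-\sum_{b=2}^{L}\frac8{b^2}\cdot\frac{C_1(b+\log L)}{L}-\sum_{b>L}\frac8{b^2}\\
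&\ \ge\ \frac1e-\frac1k-O\Big(\frac{\log L}{L}\Big).
\end{aligned}
$$
Because $L\le k$, the last term absorbs both this $1/k$ and the $1/k$ lost to fingerprints. This proves Lemma 5.

#### 3.3.2 Putting it all together

Choose $L=\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ with $L\ge2$ and $C_2(\log L)/L\le\varepsilon/9$. For a large enough constant $C$, the hypothesis $\varepsilon k\ge C\log(1/\varepsilon)$ gives $L\le\kappa k/25$. Then Lemma 5 applies, and its reduction takes time $O_k(2^{\kappa m})$.

An algorithm that distinguishes the two cases in time $O(n^{\kappa k/(12L)})$ would also take time $O_k(2^{\kappa m})$, contradicting Gap-ETH. Since $\kappa k/(12L)=\Omega(\varepsilon k/\log(1/\varepsilon))$, Theorem 3 follows.

For Theorem 2 we use the metric of Guha and Khuller [GK99]. The elements are the clients and the sets are the candidate facilities. A set is at distance $1$ from its own elements and at distance $3$ from the others. All remaining distances are $2$. In a yes-instance, the optimal cost per client is $1$. In a no-instance, it is at least
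$$1+(3^z-1)\Big(\frac1e-\frac\varepsilon9\Big)\ >\ 1+\frac{3^z-1}{e}-\varepsilon\qquad(z=1,2).$$
An algorithm with the ratio in Theorem 2 would distinguish these cases. This proves Theorem 2.

## A Omitted Proofs

*Proof of Claim 6.* For each of the $16^k$ possible patterns $\omega$, let $Z_\omega$ count the clauses with that pattern under a random allocation. Let $Q=\sum_\omega(Z_\omega-\mathbb EZ_\omega)^2$. The pattern of a clause depends on the holders of at most $3\Delta$ clauses. So at most $9\Delta^2m$ ordered pairs of clauses have dependent patterns. Each such pair contributes at most $1$ to $\mathbb EQ$, and hence $\mathbb EQ\le9\Delta^2m$.

Expanding $Q$ gives polynomially many terms, each depending on the holders of at most $6\Delta$ clauses. For fixed $k$, the method of conditional expectations therefore finds an allocation with $Q\le9\Delta^2m$ in polynomial time. By Cauchy–Schwarz, its total variation distance is at most $4^k\sqrt Q/m\le3\Delta\cdot4^k/\sqrt m$, which tends to $0$. ∎

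*Proof of Claim 12.* Let $T$ be the left side, and let $\varphi=(1-1/b)^g$. Suppose first that $b=2$. If $r=1$, then $T=1/2\ge\varphi$. If $r=2$, the right side is negative.

Now let $b\ge3$, and put $y=1/(b-2)$, $\rho=r/b$ and $\mu=g/r\ge1$. Then
$$1-\frac1{b-1}=\frac1{1+y},\qquad 1-\frac1b=\frac{1+y/b}{1+y}.$$
Let $Y$ equal $1+y$ with probability $\rho$, and $1$ otherwise. Applying convexity to the $r$ nonzero values $g_i$ gives
$$\frac T\varphi=\frac{\frac1b\sum_i(1+y)^{g_i}}{(1+y/b)^g}\ \ge\ \frac{1-\rho+\rho(1+y)^\mu}{(1+y/b)^{r\mu}}=\left(\frac{\|Y\|_\mu}{(1+y/b)^r}\right)^{\mu}.\tag{5}$$

Suppose that $\mu\ge2$ and $\rho\le1/4$. Then
$$\|Y\|_\mu^2\ge\|Y\|_2^2=1+2\rho y+\rho y^2\ge1+2\rho y+(2\rho y)^2\ge e^{2\rho y}\ge(1+y/b)^{2r}.$$
So $T\ge\varphi$, and we are done.

In the remaining cases we use $\|Y\|_\mu\ge\|Y\|_1=1+ry/b$. The quantity $(1+ry/b)/(1+y/b)^r$ is the probability of at most one success in $r$ independent trials of success probability $1/(b-1)^2$. It is therefore at least $1-\binom r2/(b-1)^4$. By (5) and Bernoulli's inequality,
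$$\varphi-T\le\frac{\varphi\mu}{(b-1)^4}\binom r2.$$
If $\mu<2$, then $\varphi\mu<2$. If $\rho>1/4$, then $\varphi\mu\le\mu e^{-\mu/4}\le4/e<2$. ∎

## B Extensions to Related Problems

### B.1 Agreement with One Label per Prover

When each prover has a single label, a different count of merges avoids the logarithm. We keep the construction of §3.1 and identify each prover with its label.

**Theorem 14.** *Let $\phi$ be a no-instance, and let $s=\lceil2(8+9\Delta)/\eta\rceil$. Give each prover one label, and let $A$ be a uniformly random $b$-set, where $2\le b\le k$. Then*
$$\mathbb E\big[\,b-\#\{\text{classes of }A\}\,\big]\le s^2b^2/L.$$

*Proof.* Let $p=s^2b/L$, and suppose the expectation exceeds $bp$. Then $p<1$, so $b\le k/2$.

*Passing to a core.* For $\Lambda\subseteq[k]$, let $W(\Lambda)$ be the expectation of $|A\cap\Lambda|$ minus the number of distinct views at $A$ among $A\cap\Lambda$. A *partner* of $v$ in $A$ is another member of $A\cap\Lambda$ that agrees with $v$ on $A$. Let $p_v$ be the probability that $v$ has a partner, given $v\in A$. Deleting $v$ from $\Lambda$ lowers $W$ by exactly $(b/k)p_v$.

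Start from $\Lambda=[k]$, and repeatedly delete a prover whose current $p_v$ is at most $p$. Since $W([k])>bp$ and $W(\varnothing)=0$, we stop at a nonempty set $\Lambda$ in which every $p_v>p$. From now on, classes are taken within $\Lambda$. Call a class *big* if it has at least $s$ members.

*Finding partners.* We claim that each $v\in\Lambda$ has at least $s$ partners in $B_L\cup\{v\}$, except with probability at most $4/s$. Apply Fact 8(b) with $I=\{v\}$. While fewer than $s$ partners are known, the next block contains a partner and avoids all known ones with probability at least $p-sb/k\ge p/2$. By Wald's identity, the expected number of draws needed to find $s$ partners is at most $(2s/p)\cdot2b=4L/s$. The claim follows from Markov's inequality and (1).

Now consider a random pattern $(H,H_1,H_2,H_3)$. Apply the claim to $v$ with the first $L$ draws of $H$, and pick a partner $u$. Then apply it to $u$ with the next $L$ draws. Except with probability at most $8/s$, the prover $u$ lies in a big class of $H$ and agrees with $v$ on $H\cup\{v\}$. By (1), both properties persist when $H$ is replaced by any $H_y$.

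*Counting merges.* Say that $v$ *bridges* a set $B$ if its class at $B\cup\{v\}$ contains two big classes of $B$. Along a sequence $B_0\subseteq\dots\subseteq B_M$, call a big class *new* if it contains no big class of the previous step. New classes are pairwise disjoint, so there are at most $|\Lambda\cap B_M|/s$ of them. Only new classes raise the number of big classes, and every merger of big classes lowers it. So at most $|\Lambda\cap B_M|/s$ steps merge big classes. Drawing a prover that bridges the current set is such a step. Therefore
$$\frac1k\sum_{a=0}^{M-1}\sum_{v\in\Lambda}\Pr[v\text{ bridges }B_a]\ \le\ \frac{M|\Lambda|}{ks}.$$
By Fact 8(a), a uniformly random $v\in\Lambda$ bridges $H_y$ with probability at most $3\Delta/s$.

*Decoding.* Let $K_v(B)$ be any big class of $B$ inside the class of $v$ at $B\cup\{v\}$, or empty if there is none. If $u$ is as above and $v$ bridges none of $H_1,H_2,H_3$, then $u$ lies in all three sets $K_v(H_y)$. So on average over $v$, the rule $K_v$ fails with probability at most $(8+9\Delta)/s\le\eta/2$. This contradicts Lemma 9. ∎

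### B.2 Label Cover

*Lower bound.* Let $b=\lceil3/\delta\rceil$ and $L=\lceil3s^2b/\delta\rceil=O(\delta^{-2})$. The left vertices are the provers, with their labels as alphabets. (If some prover has no label, then $\phi$ is unsatisfiable.) The right vertices are the $b$-sets $A$. We join $A$ to each $i\in A$ by the map that sends a label to its view at $A$.

A yes-instance gives value $1$. In a no-instance, the number of satisfied edges at $A$ is at most the size of its largest class, which is at most $1+b-\#\{\text{classes of }A\}$. By Theorem 14, the value is at most $1/b+s^2b/L<\delta$.

The instance has size $O_k(2^{O(Lm/k)})$, and $\delta^2k\ge C$ makes $L/k$ at most a small constant. As in §3.3.2, the exponent must be $\Omega(k/L)=\Omega(\delta^2k)$.

*Algorithm.* We find a labeling of value at least $\delta$ in any satisfiable instance. Suppose first that at least half of the edges end at right vertices of degree at most $1/(2\delta)$. Label the left side arbitrarily, and satisfy one edge at each right vertex. This has value at least $\delta$.

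Otherwise let $q=\lceil8\delta^2k\rceil$. A random set $T$ of $q$ left vertices contains a neighbor of any given right vertex of degree more than $1/(2\delta)$ with probability at least $1-e^{-4\delta}\ge2\delta$. So for some $T$, at least a $\delta$ fraction of the edges end at neighbors of $T$.

Try every $T$ and every labeling of it. Project these labels to the neighbors of $T$, and then give each left vertex its best label against those neighbors. When the labels on $T$ come from a satisfying labeling, every edge ending at a neighbor of $T$ is satisfied. This proves part 1 of Theorem 4.

### B.3 2-CSP

*Lower bound.* The variables are the provers, and each pair $i,j$ is required to agree on $\{i,j\}$. A yes-instance gives value $1$. By Theorem 14 with $b=2$, a no-instance gives value at most $4s^2/L$. Taking $L=\lceil5s^2/\delta\rceil$ shows as before that the exponent must be $\Omega(\delta k)$.

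*Algorithm.* Let $q=\lceil\delta k\rceil\le(k+1)/2$. Try every set $T$ of $q$ variables and every assignment to it, and give each other variable its best value against $T$. A random $T$ contains exactly one endpoint of a given constraint with probability $\frac{2q(k-q)}{k(k-1)}\ge q/k\ge\delta$. So in a satisfiable instance, some trial has value at least $\delta$. This completes the proof of Theorem 4.
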